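# Interpolation by neural networks with arbitrary scattered data: a characterization of the periodic activation functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural networks; Scattered data; Indefinite kernels; Total positivity; Hankel determinants

**Abstract.** We determine all continuous, even, periodic activation functions $\phi$ for which the feed-forward neural networks (FNNs) $\sum_{k=1}^n c_k\phi(x-x_k)$ interpolate arbitrary data at arbitrary sites $x_k$. The Fourier coefficients of $\phi$ need not be positive, and every sequence of signs occurs. Besides a mild growth condition and a nondegeneracy condition, each change of sign imposes one requirement: a Hankel determinant must not vanish along the heat flow. Changes of sign also force smoothness. If each sign is taken by at least $q\geqslant1$ Fourier coefficients, then $\phi\in C^{2q-2}$. This includes $q=\infty$ and is sharp.

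## 1. Introduction

A feed-forward neural network (FNN) with neurons centred at the data sites $X=\{x_k\}_{k=1}^n$ has the form

$$\sum_{k=1}^n c_k\phi(x-x_k). \tag{1}$$

Lin, Guo, Cao and Xu [11] studied such networks for continuous, even, $2\pi$-periodic $\phi$. They use two hypotheses on the coefficients $\hat\phi_k=\int_{-\pi}^{\pi}\phi(x)\cos kx\,dx$. Their integral representation of trigonometric polynomials needs only $\hat\phi_k\neq0$. Their theorems, and their remark on exact interpolation, assume $\hat\phi_k>0$. How much of this positivity does interpolation require?

We call $\phi$ *interpolating* if $A_X=(\phi(x_i-x_j))$ is nonsingular for every set $X$ of $n\geqslant2$ points that are distinct modulo $2\pi$. Allowing $n=1$ would only add the condition $\phi(0)\ne0$.

The positive definite case is settled. Xu and Cheney [18] showed that positive coefficients suffice. Menegatto, Oliveira and Peron [14] described the admissible supports of nonnegative coefficients; see also Pinkus [16]. Micchelli's argument [15] admits one coefficient of the opposite sign, namely $\hat\phi_0<0$ with $\phi(0)\leqslant0$.

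Beyond these two classes, the results known to us concern special sites or special functions. For example, Light and Cheney [10] treated equally spaced sites, and Mairhuber, Schoenberg and Williamson [13] studied variation diminishing periodic kernels. Dyn, Goodman and Micchelli [5] found the inertia of $(|t_i-t_j|^\beta)$ on the line, and other powers were treated in [1,2]. Fasshauer [6, Chapter 3] notes that the basic functions with always nonsingular matrices have not been characterized.

Here we give such a characterization for even periodic functions (Theorem 2). We also show that an interpolating function pays for its changes of sign with smoothness (Theorem 3). As a consequence, the two classical classes contain every interpolating function that is not $C^2$, whereas entire functions realize all sign patterns. Only the setting of [11] is used, and none of its error estimates.

We first show that nonsingularity survives, in a weak form, under totally nonnegative averaging of the sites. This gives necessary conditions. We then prove their sufficiency by following the heat flow back from $t=\infty$, using a log-concavity property of the interpolation determinant. Finally, we derive smoothness from a monotonicity formula.

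Several classical ideas enter the proofs. Almost principal minors are used as by Gantmacher and Krein [7]. The limit $t\to\infty$ is a periodic form of the flat limit [4]. The passage from a Hankel condition to all sites resembles the Dobsch–Donoghue theorem [3]. Identity (10) is a bilinear identity of Toda type; see [9] for indefinite weights.

## 2. Necessary conditions for interpolation by FNNs

Throughout, $\phi$ is real, continuous, even and $2\pi$-periodic. We exclude trigonometric polynomials, whose matrices have bounded rank. Put $a_l=\hat\phi_l/2\pi$ for $l\in\mathbb Z$.

For $k\geqslant0$, let $\varepsilon_k$ be the sign of the first nonzero term of $a_k,a_{k+1},\dots$. We call $k$ a *turning index* if $\varepsilon_k\ne\varepsilon_{k+1}$. For $t>0$ set

$$\phi_t(x)=\sum_{l\in\mathbb Z}a_le^{-tl^2}e^{\mathrm ilx},\qquad H_n(t)=\det\Big(\sum_{l\in\mathbb Z}a_le^{-tl^2}l^{i+j}\Big)_{0\leqslant i,j<n}.$$

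Then $\phi_t\to\phi_0:=\phi$ uniformly as $t\to0$. For functions $F,w$ of a variable $v$, write

$$\mathcal L_t(F)=\sum_{l\in\mathbb Z}a_le^{-tl^2}F(l^2),\qquad \Delta_m[w]=\det\big(\mathcal L_t(w\,v^{i+j})\big)_{0\leqslant i,j<m},\qquad \Delta_0=1.$$

The odd moments vanish, so

$$H_{2k+1}(t)=\Delta_{k+1}[1]\,\Delta_k[v]. \tag{2}$$

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. A kernel, or an ordered system of functions, is TN if all its matrices at increasing points are TN. We use two standard facts.

**(T1)** Every square TN matrix is a limit of products of positive diagonal matrices and matrices $I+\tau E_{ji}$, where $\tau\geqslant0$, $|i-j|=1$, and $E_{ji}$ is a matrix unit [12,17].

**(T2)** Let $\mu(l)=e^{-cl^2}\prod_j(1+l^2/\lambda_j^2)^{-1}\not\equiv1$, where $c\geqslant0$, $\lambda_j>0$ and $\sum\lambda_j^{-2}<\infty$. Then $\sum_{l\in\mathbb Z}\mu(l)\cos lx\cos ly$ and $\sum_{l\in\mathbb Z}\mu(l)\sin lx\sin ly$ are TN on $[0,\pi]^2$. Indeed, the Neumann and Dirichlet Green functions of $\lambda^2-d^2/dx^2$ are TN, and compositions and limits preserve this property [7,8].

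Let $A[I,J]$ denote a minor, let $A[I]=A[I,I]$, and write $Y+i$ for $Y\cup\{i\}$. For symmetric $A$, Sylvester's identity reads

$$A[Y+i,Y+j]^2=A[Y+i]\,A[Y+j]-A[Y]\,A[Y+i+j]. \tag{3}$$

Given signs $\delta=(\delta_1,\delta_2,\dots)$, put $s_r=\delta_1\cdots\delta_r$. A real symmetric matrix is *strictly of type* $\delta$ if the following hold.

(a) Every principal minor of order $r$ has sign $s_r$.

(b) If $\delta_r\neq\delta_{r+1}$, $|Y|=r-1$, $i<j$ and $Y\cap[i,j]=\emptyset$, then $A[Y+i,Y+j]$ has sign $s_r$.

The eigenvalues of such a matrix have the signs $\delta_1,\delta_2,\dots$. A limit of such matrices is said to be *of type* $\delta$. By (3), condition (a) already makes the minors in (b) nonzero.

**Lemma 1.** *Let $A$ be an $N\times N$ matrix of type $\delta$, and let $B$ be an $N\times m$ TN matrix with $m\leqslant N$. Then $A'=B^TAB$ is of type $\delta$. If $\delta_r\ne\delta_{r+1}$ and $|J|=r$, then*

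$$|A'[J]|^{1/2}\geqslant\sum_{|I|=r}B[I,J]\,|A[I]|^{1/2}.$$

**Proof.** By appending zero columns we may take $B$ square. Both assertions pass to limits and, by the Cauchy–Binet formula, to products. They are clear for positive diagonal $B$. By (T1), it remains to treat $B=I+\tau E_{ji}$ with $A$ strictly of type $\delta$.

The minor on $J$ changes only if $J=Y+i$ and $j\notin J$. It then becomes $\alpha+2\tau\beta+\tau^2\gamma$, where

$$\alpha=A[Y+i],\qquad \beta=A[Y+i,Y+j],\qquad \gamma=A[Y+j].$$

Let $r=|J|$. If $\delta_r=\delta_{r+1}$, then (3) gives $\beta^2<\alpha\gamma$, so the sign is preserved. Otherwise $\beta^2>\alpha\gamma$ and $s_r\beta>0$, so

$$s_r(\alpha+2\tau\beta+\tau^2\gamma)\geqslant\big(|\alpha|^{1/2}+\tau|\gamma|^{1/2}\big)^2.$$

This proves (a) and the inequality for all $\tau\geqslant0$. The minors in (b) therefore never vanish, and they keep their signs as $\tau$ increases from $0$. □

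The same statement for kernels is our main tool in this section.

**Lemma 2.** *Let $K$ be continuous and symmetric on $[0,\pi]^2$, with nonsingular matrices at all finite sets of distinct points of $(0,\pi)$. Then there is a sequence $\delta$ with the following property. For every continuous TN system $g_1,\dots,g_m$, the Gram matrix $G=\big(\iint g_i(x)K(x,y)g_j(y)\,dx\,dy\big)$ is of type $\delta$. If $\delta_m\neq\delta_{m+1}$, then also*

$$|\det G|^{1/2}\geqslant\int_{0<x_1<\dots<x_m<\pi}\det(g_j(x_i))\,\big|\det(K(x_i,x_j))\big|^{1/2}dx. \tag{4}$$

**Proof.** By connectedness, the principal minors of $K$ of each order have a fixed sign. This defines $\delta$ and gives (a). A minor in (b) never vanishes and tends to a principal minor as $x_j\downarrow x_i$, which gives (b). Now apply Lemma 1 to Riemann sums. □

Define $K^\pm(x,y)=\frac12(\phi(x-y)\pm\phi(x+y))$. These kernels have the expansions $\sum_l a_l\cos lx\cos ly$ and $\sum_l a_l\sin lx\sin ly$. For $X=\{\pm x_1,\dots,\pm x_m\}$ with $x_i\in(0,\pi)$, the matrix $A_X$ is orthogonally similar to

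$$2(K^+(x_i,x_j))\oplus2(K^-(x_i,x_j)).$$

So Lemma 2 applies to both kernels when $\phi$ is interpolating.

**Lemma 3.** *If $\phi$ is interpolating, then $K^+$ has type $(\varepsilon_0,\varepsilon_1,\dots)$ and $K^-$ has type $(\varepsilon_1,\varepsilon_2,\dots)$. Moreover, $a_0\cdots a_k\ne0$ for each turning index $k$.*

**Proof.** Let $\delta$ be the type of $K^+$. The system $(1-\cos x)^j$, $0\leqslant j<m$, is TN, and its Gram matrix is congruent to $\operatorname{diag}(a_0,\dots,a_{m-1})$. Hence $s_ma_0\cdots a_{m-1}\geqslant0$ for all $m$. When $\delta_m\neq\delta_{m+1}$, the inequality is strict by (4), and so $\operatorname{sign}a_j=\delta_{j+1}$ for every $j<m$. This settles the case in which $\delta$ changes infinitely often.

Otherwise let $m_0\geqslant0$ be least such that $\delta_m$ has a constant value $\delta_\infty$ for $m>m_0$. A matrix of type $\delta$ has no more eigenvalues of sign $-\delta_\infty$ than $\delta$ has terms of that sign. The coefficients $a_0,\dots,a_{m_0-1}$ already supply this many. Thus $\delta_\infty a_j\geqslant0$ and $\varepsilon_j=\delta_\infty$ for $j\geqslant m_0$.

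For $K^-$, use the system $\sin x\,(1-\cos x)^j$. □

These lemmas lead to three necessary conditions.

**Theorem 1.** *Every interpolating $\phi$ has the following properties.*

**(A)** *If $k$ is a turning index and $0\leqslant j\leqslant k<l$, then $|\hat\phi_l|\leqslant(2l)^{2(l-j)}|\hat\phi_j|$.*

**(B)** *If $k$ is a turning index, then $H_{2k+1}(t)\ne0$ for all $t>0$.*

**(C)** *The set $\{l\in\mathbb Z:\hat\phi_l\ne0\}$ meets every residue class $j+m\mathbb Z$, $m\geqslant2$, and $\phi$ is not an exponential polynomial on any neighbourhood of $0$.*

**Proof.** (A) First let $0\leqslant j<l$ and $a_ja_l<0$. Let $T_j$ be the Chebyshev polynomials and put $\theta=T_j^{(j)}/T_l^{(j)}(1)$. Since $|T_l^{(j)}|\leqslant T_l^{(j)}(1)$ on $[-1,1]$, the function $T_j^{(j)}+\theta T_l^{(j)}(1-\xi)$ is nonnegative for $0\leqslant\xi\leqslant2$.

The operation

$$(g_1,\dots,g_m)\mapsto\Big(1,\int_0^\xi g_1,\dots,\int_0^\xi g_m\Big)$$

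preserves TN systems, as one sees by subtracting consecutive rows. Apply it $j$ times to the function above and set $\xi=1-\cos x$. We obtain a TN basis for the span of the functions $\cos ix$, $0\leqslant i<j$, and $\cos jx+\theta\cos lx$.

The Gram determinant of this basis for $K^+$ is a positive multiple of $a_0\cdots a_{j-1}(\kappa a_j+\theta^2a_l)$, where $\kappa=2$ if $j=0$ and $\kappa=1$ otherwise. Lemmas 2 and 3 give $|a_l|\leqslant\kappa\theta^{-2}|a_j|$. For $j=0$ we have $\theta=1$. For $j\geqslant1$,

$$\theta^{-1}=\prod_{s=0}^{j-1}\frac{l^2-s^2}{j^2-s^2}=\prod_{p=j+1}^{l}\frac{p(p+j-1)}{(p-1)(p-j)}\leqslant(2l)^{l-j}.$$

This proves the bound for opposite signs. If $j\leqslant k<l$ and $a_ja_l>0$, then some $a_i$ with $j<i<l$ has the other sign, and we apply the bound twice. The case $a_l=0$ is trivial.

(B) Let $w=1$ or $w=(u+v)^{-2}$ with $u>0$. For $0<y_1<\dots<y_m<\pi$, the system

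$$g_i(x)=\frac1\pi\sum_le^{-tl^2/2}w(l^2)^{1/2}\cos lx\cos ly_i$$

is TN by (T2). Computing its Gram matrix, we find that

$$\Big(\sum_la_le^{-tl^2}w(l^2)\cos ly_i\cos ly_j\Big)_{i,j}\quad\text{is of type }(\varepsilon_0,\varepsilon_1,\dots). \tag{5}$$

Take divided differences in the variable $y^2$ and let all $y_i\to0$. This replaces $\cos ly$ by $(-l^2)^j/(2j)!$, $0\leqslant j<m$. Therefore

$$\varepsilon_0\cdots\varepsilon_{m-1}\,\Delta_m[w]\geqslant0. \tag{6}$$

Put $\gamma_j(x)=\pi^{-1}\sum_ll^{2j}e^{-tl^2/2}\cos lx$ and $W=\det(\gamma_{j-1}(x_i))_{i,j=1}^m$. The same limit shows that $W$ does not change sign on $0<x_1<\dots<x_m<\pi$. It is nonzero almost everywhere, because the $\gamma_j$ are analytic and linearly independent. For $m=k+1$, the limit of (4) is

$$|\Delta_{k+1}[1]|^{1/2}\geqslant\int|W|\,\big|\det(K^+(x_i,x_j))\big|^{1/2}dx>0.$$

For $k\geqslant1$, the same argument with $K^-$, $m=k$ and $\sin(ly)/y$ gives $\Delta_k[v]\ne0$. Now use (2).

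(C) If $\hat\phi$ vanishes on $j+m\mathbb Z$, then $\sum_{s=1}^me^{2\pi\mathrm ijs/m}\phi(x-2\pi s/m)\equiv0$. Hence $m$ equally spaced sites give a singular matrix. If $\phi$ is an exponential polynomial near $0$, then the matrices of sites in a short interval have bounded rank. □

## 3. Characterization of interpolation by FNNs

This section shows that (A), (B) and (C) are also sufficient. We assume (A) in Lemmas 4 and 5. It implies that $a_0\cdots a_k\ne0$ at each turning index $k$. Put

$$(\eta_1,\eta_2,\dots)=(\varepsilon_0,\varepsilon_1,\varepsilon_1,\varepsilon_2,\varepsilon_2,\dots),\qquad\sigma_n=\eta_1\cdots\eta_n.$$

Call $n$ *critical* if $\eta_n\neq\eta_{n+1}$, that is, if $n=2k+1$ for a turning index $k$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\zeta_i=e^{\mathrm ix_i}$, $V(X)=\prod_{i<j}|\zeta_i-\zeta_j|$ and $D_n(X,t)=\det(\phi_t(x_i-x_j))$. To allow sites to coalesce, we use the divided differences $d_{il}=[\zeta_1,\dots,\zeta_i]z^l$. They are continuous in $X$ and grow polynomially in $l$, uniformly in $X$. For $t>0$ set

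$$M_n(X,t)=\Big(\sum_la_le^{-tl^2}d_{il}\overline{d_{jl}}\Big)_{i,j=1}^n,\qquad\Theta_n=\det M_n.$$

The function $\Theta_n$ is continuous on $\mathbb T^n\times(0,\infty)$. It equals $D_n/V^2$ at distinct sites, and it is a positive multiple of $H_n(t)$ when all sites coincide. The leading principal minors of $M_n$ are $\Theta_1,\dots,\Theta_n$.

**Lemma 4.** *Let $N=2k+1$ be critical.*

*(i) For all large $t$, we have $\sigma_n\Theta_n(\cdot,t)>0$ on $\mathbb T^n$ for every $n\leqslant N$.*

*(ii) For $N$ distinct sites, the cardinal functions of interpolation by translates of $\phi_t$ tend to those of trigonometric interpolation of degree $k$ as $t\to\infty$.*

*(iii) The function $\Theta_N(\cdot,t)$ has no zero if*

$$\rho_k(t):=4\sum_{0\leqslant j\leqslant k<l}\frac{|a_l|}{|a_j|}e^{-t(l^2-j^2)}(2l)^{4(l-j)}\leqslant\frac12.$$

*Given $t_0>0$, this holds for all $t\geqslant t_0$ once the turning index $k$ is large enough.*

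**Proof.** Write $b_l=a_le^{-tl^2}$. The Cauchy–Binet formula gives

$$\Theta_n=\sum_{S\subset\mathbb Z,\ |S|=n}\ \big|\det(d_{il})_{i\leqslant n,\,l\in S}\big|^2\prod_{l\in S}b_l.$$

The sum $\sum_{l\in S}l^2$ is minimal only for one or two blocks of consecutive integers. For these blocks the determinant has modulus $1$ and the product has sign $\sigma_n$. This proves (i). The same expansion for nonprincipal minors, combined with Cramer's rule, proves (ii).

For (iii), take distinct sites, and let $\sum_{|j|\leqslant k}c_{lj}e^{\mathrm ijx}$ interpolate $e^{\mathrm ilx}$ at them. With $c_l=(c_{lj})_j$,

$$\Theta_N=\det\Big(\operatorname{diag}(b_j)_{|j|\leqslant k}+\sum_{|l|>k}b_lc_lc_l^*\Big).$$

For $l>k$, Cramer's rule identifies $\pm c_{lj}$ with the Schur polynomial of hook shape $(l-k,1^{k-j})$ in the $\zeta_i$. This polynomial is a sum of at most $N^{l-k}\binom N{k-j}$ monomials. Treating $l<-k$ by conjugation, we get

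$$|c_{lj}|\leqslant N^{|l|-|j|+1}\leqslant(2|l|)^{2(|l|-|j|)}.$$

After the rows and columns are scaled by $|b_j|^{-1/2}$, the perturbation has norm at most $\rho_k(t)$. If this is at most $1/2$, then $|\Theta_N|\geqslant2^{-N}\prod_{|j|\leqslant k}|b_j|$, and the bound extends to $\mathbb T^N$ by continuity. Finally, for $t\geqslant t_0$, condition (A) gives

$$\rho_k(t)\leqslant4\sum_{l>k}\sum_{d\geqslant1}\big((2l)^6e^{-t_0l}\big)^d,$$

which tends to $0$ as $k\to\infty$. □

The next lemma is the reason that a condition at coalescing sites controls all sites.

**Lemma 5.** *Let $n\geqslant3$ be critical and let $t_1\geqslant0$. Suppose that, for all $t>t_1$ and all distinct sites, $\sigma_rD_r>0$ for $r\leqslant n$ and $\sigma_rD_r\geqslant0$ for $r=n+1,n+2$. Then $\log|D_n(\cdot,t)|$ is concave on $\{x_1<\dots<x_n<x_1+2\pi\}$ for each $t>t_1$.*

**Proof.** Let $\ell_j$ be the cardinal functions for $\phi_t$ at $X$, and let $L_j$ be the trigonometric ones. Since $\sigma_{n-1}\sigma_{n+1}=-1$, Cramer's rule and (3) show that $\ell_j(z)\ne0$ for $z\notin X$ and all $t>t_1$. By Lemma 4(ii), $\ell_j(z)$ has the sign of $L_j(z)$. For $i\ne j$, the product formula for $L_j$ gives

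$$L_j'(x_i)L_i'(x_j)=-\frac1{4\sin^2((x_i-x_j)/2)}.$$

It follows that

$$\ell_j'(x_i)\,\ell_i'(x_j)\leqslant0. \tag{7}$$

Put $x=x_i$, $y=x_j$ and $Y=X\setminus\{x,y\}$. Let $R(z,z')$ be $\eta_n$ times the Schur complement of the kernel $\phi_t(z-z')$ with respect to $Y$. We have $\eta_{n-1}=\eta_n=-\eta_{n+1}=-\eta_{n+2}$. So, off $Y$, the principal minors of $R$ of orders $1,2,3,4$ are respectively $>0$, $>0$, $\leqslant0$ and $\geqslant0$.

Set $c(z,z')=R(z,z')/\sqrt{R(z,z)R(z',z')}$. Write $c,c_x,c_y,c_{xy}$ for its value and derivatives at $(x,y)$. Then $|c|<1$ and

$$\ell_j(z)=\sqrt{\frac{R(z,z)}{R(y,y)}}\ \frac{c(z,y)-c\cdot c(z,x)}{1-c^2}.$$

The first derivatives of $c(\cdot,\cdot)$ vanish on the diagonal. Hence (7) says that $c_xc_y\leqslant0$.

Let $S$ be the Schur complement of the kernel $c(\cdot,\cdot)$ with respect to $\{x,y\}$. It vanishes when either argument is $x$ or $y$. It also satisfies $S(z,z)\leqslant0$ and $S(z,z')^2\leqslant S(z,z)S(z',z')$. Therefore the $2\times2$ matrix $G$ of $\partial_1\partial_2S$ at the points $x,y$ is negative semidefinite. Direct differentiation gives

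$$G_{11}=\partial_1\partial_2c(x,x)-\frac{c_x^2}{1-c^2},\qquad G_{12}=c_{xy}+\frac{c\,c_xc_y}{1-c^2}.$$

Here $\partial_1\partial_2c(x,x)=\lim_{h\to0}2(1-c(x,x+h))/h^2\geqslant0$. So $|G_{11}|\leqslant c_x^2/(1-c^2)$, and likewise $|G_{22}|\leqslant c_y^2/(1-c^2)$. Thus $|G_{12}|\leqslant|c_xc_y|/(1-c^2)$.

Since $|D_n|=|D_{n-2}(Y)|\,R(x,x)R(y,y)(1-c^2)$, we obtain

$$\frac12\,\partial_x\partial_y\log|D_n|=-\frac{c_xc_y}{(1-c^2)^2}-\frac{c\,G_{12}}{1-c^2}\geqslant\frac{(1-|c|)\,|c_xc_y|}{(1-c^2)^2}\geqslant0.$$

The Hessian $(F_{ij})$ of $\log|D_n|$ thus has nonnegative entries off the diagonal. Its row sums vanish by translation invariance. Its quadratic form is therefore $-\sum_{i<j}F_{ij}(\xi_i-\xi_j)^2\leqslant0$. □

To reach $t=0$, we need one nonsingular configuration in each short interval.

**Lemma 6.** *Suppose that $\phi$ is not an exponential polynomial near $0$. Then, for each $n\geqslant2$, every open interval $J$ contains $n$ sites with $\det A_X\ne0$.*

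**Proof.** Failure for $n=2$ would make $\phi$ constant near $0$. Now let $n\geqslant3$. Suppose that $A_Z$ is nonsingular for some $Z\subset J$ with $|Z|=n-1$, while all $n$-point determinants on $J$ vanish.

Let $S(x,y)$ be the Schur complement of $\phi(x-y)$ with respect to $Z$. Then $S(x,x)=0$ on $J$. Fix $z\in Z$, with cardinal function $\ell_z$. If $x,y\in J$ and $S(x,y)\ne0$, then $A_{Z+x+y}$ is invertible, and the $(z,z)$ entry of its inverse is

$$(A_Z^{-1})_{zz}+\frac{2\ell_z(x)\ell_z(y)}{S(x,y)}.$$

This entry is a multiple of an $n$-point determinant, so it is zero. That is impossible for $x,y$ near $z$, where $S\to0$ and $\ell_z\to1$. Hence $S=0$ near $(z,z)$.

On a neighbourhood of $z$, all small translates of $\phi(\cdot-z)$ therefore lie in one finite-dimensional space. So do all its distributional derivatives. This makes $\phi$ an exponential polynomial near $0$, a contradiction. □

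We can now prove the characterization.

**Theorem 2.** *The function $\phi$ is interpolating if and only if it satisfies* (A), (B) *and* (C). *In that case, for every set of $n\geqslant2$ sites, the signs of the eigenvalues of $A_X$ are the first $n$ terms of $\varepsilon_0,\varepsilon_1,\varepsilon_1,\varepsilon_2,\varepsilon_2,\dots$.*

**Proof.** Necessity is Theorem 1. Assume (A), (B) and (C). If there is no critical number, only Step 3 is needed.

*Step 1. If $n$ does not exceed some critical number, then $\sigma_n\Theta_n>0$ on $\mathbb T^n\times(0,\infty)$.*

Fix $t_0>0$. Let $N$ be the largest critical number if there is one. Otherwise let $N$ be any critical number large enough for Lemma 4(iii). Suppose that the claim fails for some $n\leqslant N$ and $t\geqslant t_0$. By Lemma 4(i) and compactness, there is a largest $t_1\geqslant t_0$ at which one of $\Theta_1,\dots,\Theta_N$ has a zero. For $t>t_1$ they all have the claimed signs.

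If $N$ is the largest critical number, then also

$$\sigma_rD_r(\cdot,t)\geqslant0\qquad(r>N,\ t>t_1). \tag{8}$$

Indeed, an $N$-point matrix then has as many eigenvalues of sign $-\eta_{N+1}$ as there are coefficients $a_l$, $l\in\mathbb Z$, of that sign. No matrix of $\phi_t$ has more. By interlacing, every larger matrix has exactly this many.

We first show that $\Theta_n(\cdot,t_1)$ has no zero for critical $n\leqslant N$. For $n=1$ this is (B). If $n=N$ and there are infinitely many critical numbers, it is Lemma 4(iii). In all other cases Lemma 5 applies, because either $n+2\leqslant N$ or (8) holds.

In those cases, (B) gives $\theta\in(0,1)$ and $\gamma>0$ such that $|\Theta_n(X,t_1)|\geqslant\gamma$ whenever $X$ lies in an arc of length $2\pi\theta$. Let $X$ be any set of $n$ distinct sites, and let $g=(g_1,\dots,g_n)$ be its vector of cyclic gaps. Let $X^{(p)}$ have the gap vector $\theta g+2\pi(1-\theta)e_p$, where $e_p$ is a coordinate vector. Then:

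- $X^{(p)}$ lies in an arc of length $2\pi\theta$;
- $g$ is the convex combination of these gap vectors with weights $g_p/2\pi$;
- each chord of $X^{(p)}$ is at least $\theta$ times the corresponding chord of $X$.

Letting $t\downarrow t_1$ in Lemma 5, we get

$$|D_n(X,t_1)|\geqslant\min_p|D_n(X^{(p)},t_1)|\geqslant\gamma\,\theta^{n(n-1)}V(X)^2.$$

So $|\Theta_n(\cdot,t_1)|\geqslant\gamma\theta^{n(n-1)}$ on $\mathbb T^n$.

Now let $n<N$ be noncritical. Let $n_2$ be the next critical number, and let $n_1$ be the previous one, or $0$ if there is none. Consider $\eta_n$ times the Schur complement of the leading $n_1\times n_1$ block of $M_{n_2}$. For $t>t_1$ its leading minors are positive, so it is positive definite. At $t_1$ it is semidefinite and nonsingular, so it is still definite. Thus $\Theta_n(\cdot,t_1)$ has no zero either. This contradicts the choice of $t_1$.

*Step 2. If $n\geqslant2$ does not exceed some critical number, then $A_X$ is nonsingular.*

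Let $n\geqslant3$ be critical. By Step 1 and the argument for (8), Lemma 5 applies with $t_1=0$. Letting $t\to0$, we see that the gap vectors with $D_n(\cdot,0)\ne0$ form a convex subset of the open simplex. By Lemma 6 and cyclic relabelling, this subset has points arbitrarily near every vertex. It is therefore the whole open simplex.

For noncritical $n$, repeat the Schur complement argument of Step 1 with the matrices $(\phi_t(x_i-x_j))$ as $t\downarrow0$. This works unless $n_1=1$ and $\phi(0)=0$. In that case the $n_2$-point matrix is nonsingular with exactly one eigenvalue of sign $\eta_1$. It therefore has no zero principal $2\times2$ block, so $D_2(\cdot,0)\ne0$. The argument then works with $n_1$ replaced by $2$.

The signs of the eigenvalues follow from Step 1 by continuity.

*Step 3. The remaining $n$.*

Let $N$ be the largest critical number, or $0$ if there is none, and let $n>N$, $n\geqslant2$. We may assume $\eta_{N+1}=1$. Let $q$ be the number of negative $a_l$, $l\in\mathbb Z$, and let $\psi$ be obtained from $\phi$ by deleting these terms.

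By [14], a continuous even periodic function with nonnegative Fourier coefficients is strictly positive definite if their support meets every residue class. This applies to $\psi$, since each residue class contains a smaller one that avoids a given finite set. Hence $A_X$ has at least $n-q$ positive eigenvalues.

By interlacing with an $N$-point matrix, $A_X$ has at least $q$ negative eigenvalues. In the exceptional case $N=1$, $\phi(0)=0$, this follows instead from $\operatorname{tr}A_X=0$. So $A_X$ is nonsingular and has the stated inertia. □

**Remark 1.** When there are finitely many turning indices, the proof uses (A) only through $a_0\cdots a_k\ne0$. With a single turning index, (B) also simplifies, as follows. The case $k=0$ is Micchelli's condition $\phi(0)\leqslant0$.

**Corollary 1.** *Let $\hat\phi_l<0$ for $|l|\leqslant k$ and $\hat\phi_l>0$ for $|l|>k$. Then $\phi$ is interpolating if and only if $\sum_{l\in\mathbb Z}\hat\phi_lP(l)^2\leqslant0$ for all real polynomials $P$ of degree at most $2k$.*

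**Proof.** If $\phi$ is interpolating, Step 1 shows that the Hankel matrix defining $H_{2k+1}(t)$ is negative definite. Let $t\to0$. Conversely, for $P\neq0$ and $t>0$,

$$\sum_l a_le^{-t(l^2-k^2)}P(l)^2<\sum_l a_lP(l)^2\leqslant0,$$

so (B) holds. A function with eventually positive coefficients that is analytic at $0$ is analytic everywhere. If it were an exponential polynomial near $0$, it would thus be a trigonometric polynomial. So (C) holds, and Remark 1 applies. □

## 4. Smoothness of interpolating activation functions

Conditions (A), (B) and (C) do not mention differentiability, but they imply it. Define

$$q(\phi)=\min\big(\#\{l\in\mathbb Z:\hat\phi_l>0\},\ \#\{l\in\mathbb Z:\hat\phi_l<0\}\big).$$

The case $q(\phi)=\infty$ rests on the following lemma. It produces a differential operator that turns $\phi$ into a positive measure concentrated near $\pi$.

**Lemma 7.** *Let $\phi$ be interpolating and let $k\geqslant1$ be a turning index. Then there are a polynomial $P_k$ and a probability measure $\nu_k$ on $[0,2\pi]$ such that*

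$$a_lP_k(l^2)=\int e^{-\mathrm ilx}\,d\nu_k\quad(l\in\mathbb Z),\qquad\int\cosh(x-\pi)\,d\nu_k\leqslant e^{1/k}.$$

**Proof.** Let $p_t(v)$ be the determinant whose rows are $(\mathcal L_t(v^{i+j}))_{j=0}^k$ for $0\leqslant i<k$, followed by $(v^j)_{j=0}^k$. Put

$$f_t(x)=\sum_la_le^{-tl^2}p_t(l^2)\cos lx.$$

Apply property (b) to (5), with $w=1$, rows $h,\dots,kh,x$ and columns $h,\dots,(k+1)h$. Taking divided differences and letting $h\to0$ shows that $f_t$ does not change sign. Also $f_t\not\equiv0$, because $\mathcal L_t(p_tv^k)=\Delta_{k+1}[1]\ne0$. Hence, for $u>0$,

$$g(t,u):=\mathcal L_t\Big(\frac{p_t}{u+v}\Big)=\int_0^{2\pi}f_t(x)\,\frac{\cosh(\sqrt u\,(x-\pi))}{2\sqrt u\,\sinh(\pi\sqrt u)}\,dx\neq0. \tag{9}$$

Let $Q=(\mathcal L_t(r_iv^j))_{0\leqslant i,j\leqslant k+1}$, where

$$(r_0,\dots,r_{k+1})=\big(1,v,\dots,v^{k-1},(u+v)^{-1},(u+v)^{-2}\big).$$

Delete one of the last two rows and one of the last two columns of $Q$. Since $\partial_t\mathcal L_t(F)=-\mathcal L_t(vF)$, the four resulting minors are $g$, $-g_t$, $-g_u$ and $g_{tu}$. The polynomials $(u+v)^2r_i$ are monic, of degrees $2,3,\dots,k+1,1,0$. Thus $\det Q=-\Delta_{k+2}[(u+v)^{-2}]$. Sylvester's identity now gives

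$$g\,g_{tu}-g_t\,g_u=-\Delta_k[1]\,\Delta_{k+2}[(u+v)^{-2}]\geqslant0, \tag{10}$$

where the sign comes from (6) and $\varepsilon_k\varepsilon_{k+1}=-1$.

So $\partial_t\partial_u\log|g|\geqslant0$, and $g(t,1)/g(t,u)$ is nondecreasing in $t$ for $0<u<1$. Row operations show that $g=(-1)^k\Delta_{k+1}[(u+v)^{-1}]$. As $t\to\infty$, the Cauchy–Binet expansion of this determinant is dominated by the frequencies $|l|\leqslant k$. Therefore

$$\frac{g(t,1)}{g(t,u)}\leqslant\prod_{j=0}^k\frac{u+j^2}{1+j^2}.$$

Divide by $u$ and let $u\to0$. Using (9) and $\sinh\pi=\pi\prod_{j\geqslant1}(1+j^{-2})$, we find that the probability measure $d\nu^t=f_t\,dx/\int_0^{2\pi}f_t$ satisfies

$$\int\cosh(x-\pi)\,d\nu^t\leqslant\prod_{j>k}(1+j^{-2})\leqslant e^{1/k}.$$

The Fourier coefficients of $\nu^t$ are $a_le^{-tl^2}P^t(l^2)$ for a polynomial $P^t$ of degree at most $k$. They are bounded by $1$, and $a_0\cdots a_k\ne0$, so $P^t$ stays bounded as $t\to0$. Take a subsequential limit of $(P^t,\nu^t)$. □

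**Theorem 3.** *Let $\phi$ be interpolating and let $q=q(\phi)$. If $1\leqslant q<\infty$, then $\sum_l|\hat\phi_l|\,l^{2q-2}<\infty$, and hence $\phi\in C^{2q-2}$. If $q=\infty$, then $\phi\in C^\infty$.*

**Proof.** Let $q<\infty$. We may assume that exactly $q$ coefficients are negative. Since $\phi$ is continuous, this gives $\sum|a_l|<\infty$. Let $N$ be the largest critical number. By Theorem 2, the matrix at $0,h,\dots,(N-1)h$ has $q$ negative eigenvalues. So the form

$$P\mapsto\sum_la_l\Big|P\Big(\frac{e^{\mathrm ilh}-1}{h}\Big)\Big|^2$$

is negative definite on a $q$-dimensional space of polynomials $P(z)$ of degree less than $N$. This space contains a multiple $P_h$ of $z^{q-1}$ with unit coefficient norm. Let $P$ be a limit point of $P_h$ as $h\to0$. Then $P\ne0$ and $\deg P\geqslant q-1$. By Fatou's lemma,

$$\sum_{a_l>0}a_l|P(\mathrm il)|^2\leqslant\sum_{a_l<0}|a_l|\,|P(\mathrm il)|^2<\infty.$$

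Now let $q=\infty$. There are infinitely many turning indices, and no $a_l$ vanishes. The measures $\nu_k$ of Lemma 7 converge to the point mass at $\pi$, so $a_lP_k(l^2)\to(-1)^l$ for every $l$.

Suppose that the degrees of the $P_k$ are bounded. Then the $P_k$ converge to a polynomial $P$ with $a_lP(l^2)=(-1)^l$ for all $l$. This gives $P(-d^2/dx^2)\phi=0$ on $(-\pi,\pi)$ in the sense of distributions, contrary to (C). So the degrees are unbounded. Since $|a_lP_k(l^2)|\leqslant1$, the $a_l$ decay faster than any power. □

For rough activation functions, this yields a converse to the classical sufficient conditions.

**Corollary 2.** *Let $\phi\notin C^2$. Then $\phi$ is interpolating if and only if, after possibly replacing $\phi$ by $-\phi$, the following three conditions hold:*

- *$\hat\phi_l\geqslant0$ for all $l\ne0$;*
- *the support of $\hat\phi$ meets every residue class;*
- *either $\hat\phi_0\geqslant0$ or $\phi(0)\leqslant0$.*

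**Proof.** If $\phi$ is interpolating, then $q(\phi)\leqslant1$ by Theorem 3. Since $a_l=a_{-l}$, only $a_0$ can have the exceptional sign. If $a_0<0$ and all other $a_l\geqslant0$, then $H_1(t)=\phi_t(0)$ decreases strictly from $\phi(0)$ to $a_0$. So (B) is equivalent to $\phi(0)\leqslant0$, and this inequality also implies (A). Finally, a function with $a_l\geqslant0$ for $l\neq0$ that is smooth near $0$ belongs to $C^2$. So the second half of (C) is automatic. □

It remains to see which sign patterns occur and whether Theorem 3 can be improved.

**Theorem 4.** *(i) For every sequence of signs $(\varepsilon_k)_{k\geqslant0}$, the entire function with $\hat\phi_k=\varepsilon_k10^{-4k}(k!)^{-4}$, $k\geqslant0$, is interpolating.*

*(ii) For no finite $q\geqslant1$ can the exponent $2q-2$ in Theorem 3 be increased.*

*(iii) Let $\omega_k>0$ decay faster than every power of $k$. Then there is an interpolating $\phi$ with $(-1)^k\hat\phi_k\geqslant\omega_k$ for all $k\geqslant0$.*

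**Proof.** (i) Conditions (A) and (C) are clear. Since $l!/j!\geqslant(l/e)^{l-j}$, we have

$$\rho_k(t)\leqslant4\sum_{d\geqslant1}d\,(16e^410^{-4})^d<\tfrac12.$$

So Lemma 4(iii) gives (B).

(ii) By [5], the matrix $(|t_i-t_j|^\beta)$ is nonsingular for $n\geqslant2$ distinct real points whenever $\beta>0$ is not an even integer. The substitution $t=\tan(x/2)$ shows that $\phi(x)=|\sin(x/2)|^\beta$ is interpolating. Its coefficients satisfy

$$\frac{a_{l+1}}{a_l}=\frac{l-\beta/2}{l+1+\beta/2}.$$

For $2q-2<\beta<2q$ this gives $q(\phi)=q$ and $|a_l|\asymp l^{-\beta-1}$. Let $\beta\downarrow2q-2$.

(iii) We translate a variation diminishing kernel of [13] by half a period. Choose $\lambda_1\geqslant2$ and $\lambda_{m+1}\geqslant2\lambda_m$ such that $\omega_l\leqslant l^{-2m}$ for $l\geqslant\lambda_m$. Put

$$E(l)=\prod_{j\geqslant1}(1+l^2/\lambda_j^2),\qquad a_l=\frac{(-1)^l}{E(l)}.$$

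For $\lambda_m\leqslant l<\lambda_{m+1}$ we have $E(l)\leqslant Cl^{2m}$, with an absolute constant $C$. So a multiple of $\phi$ satisfies the required lower bound. Condition (A) holds because $|a_l|$ decreases for $l\geqslant0$.

By (T2), the kernel $K^+(x,\pi-y)$ is TN, and it has infinite rank. With $W$ as in the proof of Theorem 1, the composition formula gives

$$\Delta_m[1]=\iint W(x_1,\dots,x_m)\,\det(K^+(x_i,y_j))\,W(y_1,\dots,y_m)\,dx\,dy,$$

where both integrals run over increasing tuples. The integrand has one sign and is nonzero on a set of positive measure. Thus $\Delta_m[1]\ne0$. The same argument with $-K^-(x,\pi-y)$ gives $\Delta_m[v]\ne0$, and (B) follows from (2).

For (C), use the partial fraction expansion

$$\frac1{E(l)}=\sum_j\frac{c_j\lambda_j^2}{l^2+\lambda_j^2},\qquad c_j=\prod_{i\ne j}\Big(1-\frac{\lambda_j^2}{\lambda_i^2}\Big)^{-1}.$$

Here $c_j\ne0$ and $c_j=O(3^{-j})$. It follows that

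$$\phi(x)=\sum_j\frac{\pi c_j\lambda_j}{\sinh\pi\lambda_j}\cosh\lambda_jx\qquad(|x|<\pi),$$

and this series is analytic for $|\operatorname{Re}x|<\pi$. If $P(d/dx)\phi=0$ near $0$, the same equation holds on the imaginary axis. There it states that an absolutely convergent trigonometric series vanishes identically. This forces $P(\lambda_j)=0$ for every $j$, so $P=0$. Hence (C) holds, and Theorem 2 applies. □
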